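# Edgeworth Expansions and Corrected Confidence Bounds for TS–Neyman Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

TS–Neyman spends an evaluation budget one label at a time, guided by posterior draws of the stratum variances. Its estimator is asymptotically normal with the oracle variance. We determine how accurate the resulting confidence bounds are.

We assume a fixed number $H$ of strata, a proper variance prior, and iid outcomes with positive variances and finite moments of all orders. For every Studentized linear combination of stratum means, we prove a Berry–Esseen bound of order $n^{-1/2}$. We also give a necessary and sufficient non-lattice condition for an explicit one-term Edgeworth expansion.

For the population mean, adaptation adds $\frac12\sum_h(1-p_h)\gamma_h$ to the fixed-design Edgeworth polynomial, where $p_h$ are the Neyman proportions and $\gamma_h$ the skewnesses. The remainder is $O(n^{-1+\varepsilon})$ if one stratum satisfies Cramér's condition. For binary outcomes it is $O(n^{-1+1/(2H)+\varepsilon})$ at almost every vector of error rates. Under the non-lattice condition, a closed-form correction and a bootstrap that replays the algorithm both have one-sided coverage error $o(n^{-1/2})$.

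We also prove a design-based version for binary outcomes sampled without replacement, with nondegenerate error rates and Neyman proportions, and sampling fractions bounded away from one.

## 1 Introduction

An estimate of a model's error rate is usually reported with a confidence bound, and the bound often decides whether the model is released. When labels are expensive, evaluators divide the pool into strata and direct labels to the strata that contribute most variance. Morikawa, Pervin and Kim (2026) proposed TS–Neyman for this task. They proved that it learns the Neyman allocation and that its estimator has the same normal limit as under that allocation.

A normal limit does not say how far the confidence bound can be trusted, and there is a specific reason for concern. Suppose that errors are rare and that one stratum shows too few of them by chance. Its sample variance is then too small as well, so it receives fewer labels, and the low estimate is corrected more slowly. Every such stratum pushes the overall estimate in the same direction.

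We compute this effect. Let $T_n$ be the Studentized stratified mean after $n$ labels. Suppose that $H$ is fixed, the outcomes are iid within strata with positive variances and all moments, and the mixture of the standardized stratum laws is non-lattice. Then, uniformly in $x$,

$$
\mathbb P(T_n\le x)=\Phi(x)+\frac{\varphi(x)}{\sqrt n}\left\{\frac{2x^2+1}{6}\sum_hp_h\gamma_h+\frac12\sum_h(1-p_h)\gamma_h\right\}+o(n^{-1/2}).
\tag{1.1}
$$

The first term in braces is the classical one and involves an *average* of the skewnesses. The second is caused by adaptation and is nearly half their *sum*. With $H$ strata of common skewness $\gamma$, it equals $(H-1)\gamma/2$. A correction that treats the sample sizes as fixed misses it.

The expansion does not follow from a pathwise comparison with a fixed design. The counts typically differ from their targets by order $\sqrt n$, which perturbs $T_n$ by order $n^{-1/4}$. This exceeds the term we want to identify. Binary outcomes also provide no density with which to smooth the statistic.

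**Related work.** Research on adaptive Neyman allocation has concentrated on variance and regret (Étoré and Jourdain, 2010; Carpentier et al., 2015; Dai et al., 2023; Li et al., 2024). Expansions for sequential designs are available after averaging over the parameter (Woodroofe and Coad, 1997), and for general martingales against smooth test functions (Mykland, 1993). To our knowledge, no earlier result gives an expansion of the distribution function, at a given population, for a fully sequential Neyman rule. Section 3.3 gives further comparisons.

**Contributions.** All results are under Assumption 4.1.

- **Expansion.** We prove the $n^{-1/2}$ rate of normal approximation for overall means, subgroup means and contrasts. For iid sampling we characterize exactly when our one-term expansion holds.
- **Finite pools.** For binary outcomes, we obtain the expansion under sampling without replacement, with explicit finite-population factors.
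- **Confidence bounds.** We give second-order accurate bounds in the non-lattice case. A slightly randomized bound has coverage error $O(n^{-1+\varepsilon})$ uniformly, with no arithmetic condition.
- **Method.** We show that a smooth, contracting allocation rule preserves the rapid decay of the characteristic function, even for discrete outcomes.

Section 2 defines the models and Section 3 the confidence bounds. Section 4 states the theory, and Section 5 evaluates it on a benchmark. Proofs are in the appendix.

## 2 Basic Setup

There are $H$ strata of known sizes $N_h$. We consider two sampling models.

- **Model I.** The strata supply independent iid streams with means $\mu_h$ and variances $\sigma_h^2$. The $N_h$ act only as weights.
- **Model II.** Stratum $h$ is a fixed list of $N_h$ zeros and ones with mean $\mu_h$, sampled at random without replacement. Here $\sigma_h^2=\mu_h(1-\mu_h)$.

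TS–Neyman first takes $m_0$ observations from each stratum. At each later step, with current counts $n_h$ and sample variances $s_h^2$, it samples the stratum maximizing

$$
\frac{N_h^2\,\widetilde\sigma_h^2}{n_h(n_h+1)},\qquad
\widetilde\sigma_h^2=\frac{\nu_0s_0^2+(n_h-1)s_h^2}{\chi^2_{\nu_0+n_h-1}}.
\tag{2.1}
$$

The chi-square variables are drawn independently at every step. In Model II, exhausted strata are excluded.

Fix a nonzero vector $(a_h)$ and let $\theta=\sum_ha_h\mu_h$. The population mean corresponds to $a_h=N_h/\sum_gN_g$. After $n$ observations in total, put

$$
\widehat\theta=\sum_ha_h\bar Y_h,\qquad
\widehat{\mathrm{se}}^2=\sum_h\frac{a_h^2(1-\widehat f_h)s_h^2}{n_h},\qquad
T_n=\frac{\widehat\theta-\theta}{\widehat{\mathrm{se}}}.
$$

Here $\widehat f_h=0$ in Model I and $\widehat f_h=n_h/N_h$ in Model II. Undefined ratios are set to zero.

Let $\xi_h=(Y_h-\mu_h)/\sigma_h$ be one standardized draw, and let $\gamma_h=\mathbb E\xi_h^3$. The Neyman proportions are $p_h=N_h\sigma_h/\sum_gN_g\sigma_g$. Set $f_h=0$ in Model I and $f_h=np_h/N_h$ in Model II, and define

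$$
v_h=p_h(1-f_h),\qquad
c_h=\frac{a_h\sigma_h/p_h}{\{\sum_gv_g(a_g\sigma_g/p_g)^2\}^{1/2}}.
$$

The expansion consists of a fixed-design polynomial and an adaptive shift:

$$
A(x)=\frac16\sum_hv_hc_h^3\gamma_h\{(2-f_h)x^2+1-2f_h\},
\tag{2.2}
$$

$$
b=\sum_hc_h\gamma_h\left\{\frac{1-p_h}{2}+\frac{v_h}{4}\Big(\sum_gp_gc_g^2-c_h^2\Big)\right\}.
\tag{2.3}
$$

Write

$$
\Phi_n(x)=\Phi(x)+n^{-1/2}\varphi(x)\{A(x)+b\},\qquad
e_n=\sup_x|\mathbb P(T_n\le x)-\Phi_n(x)|.
$$

For the population mean, every $c_h$ equals $(\sum_gv_g)^{-1/2}$, so

$$
b=\frac{\sum_h(1-p_h)\gamma_h}{2\,(1-\sum_hp_hf_h)^{1/2}}.
$$

This gives the polynomial in (1.1) in Model I. Sampling without replacement enlarges the shift.

## 3 Proposed Confidence Bounds

Both procedures leave the sampling rule unchanged.

### 3.1 A closed-form correction

Let $z_\beta=\Phi^{-1}(\beta)$ for a fixed $\beta\in(0,1)$.

**Algorithm 1 (corrected bound).**

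1. Run TS–Neyman with budget $n$.
2. Compute $\widehat A$ and $\widehat b$ from (2.2)–(2.3), substituting $n_h/n$, $s_h$, $\widehat f_h$ and the sample skewnesses for $p_h$, $\sigma_h$, $f_h$ and $\gamma_h$.
3. Set $\widehat x_\beta=z_\beta-n^{-1/2}\{\widehat A(z_\beta)+\widehat b\}$.
4. Report $\widehat\theta-\widehat x_\beta\,\widehat{\mathrm{se}}$ as a lower bound of level $\beta$, or as an upper bound of level $1-\beta$.

The *randomized version* adds $n^{-1/2}(\log n)\,\widehat{\mathrm{se}}\,\mathcal N$ to the bound, where $\mathcal N$ is an independent standard normal variable. It corresponds to the statistic $T_n'=T_n+n^{-1/2}(\log n)\mathcal N$.

### 3.2 A replay bootstrap

In Model I, run TS–Neyman again with budget $n$, drawing each stratum's stream with replacement from its observed sample. Compute the Studentized statistic, centered at $\widehat\theta$. Use its conditional $\beta$-quantile $x_\beta^*$ in place of $\widehat x_\beta$. Resampling an adaptive experiment by rerunning its design was proposed by Rosenberger and Hu (1999).

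### 3.3 Relation to prior work

**Fixed designs.** The polynomial $A$ belongs to the classical theory of Studentized means; see Hall (1992) and, for finite populations, Sugden et al. (2000). Brown et al. (2002) describe the oscillating coverage of binomial intervals. Decrouez and Hall (2013) and Angst and Poly (2017) show how incommensurability and Diophantine conditions restore expansions for independent discrete data. We use that idea in Theorem 4.3(c).

**Sequential designs.** A location correction after sequential sampling is familiar from Woodroofe (1986) and Woodroofe and Coad (1997), whose expansions are integrated against a smooth prior. Expansions at a fixed distribution exist for a random walk stopped at a boundary (Woodroofe and Keener, 1987; Lai and Wang, 1994). In our problem several walks compete for one budget. Martingale structure alone is insufficient: with constant conditional variances and bounded third moments, the normal approximation error can be of order $n^{-1/4}$ (Bolthausen, 1982).

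**Posterior sampling.** Han (2026) and Yan and Zhong (2026) study first-order inference after reward-maximizing Thompson sampling. A five-observation example in arXiv:2612.43785 shows that the TS–Neyman estimator can be biased.

**Techniques.** Our Lyapunov argument refines the weighted quadratic argument of Morikawa et al. (2026). Our iteration around a deterministic flow is in the spirit of the parametrix method for Markov chains (Konakov and Mammen, 2005), but it uses no transition densities.

## 4 Theoretical Properties

**Assumption 4.1.** Model I or Model II holds, together with the following conditions.

1. The quantities $H\ge2$, $m_0\ge2$, $\nu_0>0$ and $s_0^2>0$ are fixed.
2. For a constant $c_*>0$, every stratum has $p_h\ge c_*$, $c_*\le\sigma_h\le1/c_*$ and $f_h\le1-c_*$.
3. For fixed finite numbers $\kappa_m$, one has $\mathbb E|\xi_h|^m\le\kappa_m$ for all $h$ and $m$.

A bound is called *uniform* if its constant depends only on these quantities and on any fixed exponents or confidence level. For a fixed population in Model I, conditions 2 and 3 require only positive variances and finite moments.

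The arithmetic of the problem is carried by a single random variable. Draw $h$ with probability $p_h$ and set $\Xi=c_h\xi_h$. Define

$$
d(u)=1-|\mathbb Ee^{iu\Xi}|^2,\qquad u_0=(\mathbb E\Xi^4)^{-1/2}.
$$

The variable $\Xi$ is *non-lattice* if $d(u)>0$ for all $u\ne0$.

The first theorem bounds the remainder in terms of the range of frequencies on which $d$ is not too small.

**Theorem 4.2 (uniform expansion).** *Suppose Assumption 4.1 holds, and fix $\delta,\varepsilon>0$. Let $K\ge u_0$ satisfy*

$$
d(u)\ge n^{\delta}\big(u^2/n+n^{-1/2}\big)\qquad\text{for all }u_0<u\le K.
\tag{4.1}
$$

*Then, with a uniform constant $C$,*

$$
e_n\le C\Big(n^{-1+\varepsilon}+\frac1{K\sqrt n}\Big).
$$

*Without any condition on $d$,*

$$
\sup_x|\mathbb P(T_n\le x)-\Phi(x)|\le Cn^{-1/2},\qquad
\sup_x|\mathbb P(T_n'\le x)-\Phi_n(x)|\le Cn^{-1+\varepsilon}.
$$

The proof has three parts. First, the selection probabilities are close, together with all their derivatives, to Gaussian choice probabilities, and these pull the allocation toward a stable equilibrium. Second, at low frequencies we continue each stream to a deterministic length and identify $b$. Third, at higher frequencies we transport test functions backward along the contracting mean dynamics. Each repetition of this step gains a power of $n$.

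The next theorem shows that the non-lattice condition is exact and gives rates.

**Theorem 4.3 (validity and rates).** *Suppose Assumption 4.1 holds. In Model I, fix the population and $(a_h)$.*

*(a) One has $e_n=o(n^{-1/2})$ if and only if $\Xi$ is non-lattice.*

*(b) Suppose that some stratum with $a_h\ne0$ satisfies Cramér's condition, $\limsup_{|u|\to\infty}|\mathbb Ee^{iuY_h}|<1$. Then $e_n=O(n^{-1+\varepsilon})$ for every $\varepsilon>0$.*

*(c) Suppose that the outcomes are binary and $\theta$ is the population mean. For Lebesgue-almost every $(\mu_h)\in(0,1)^H$, one has $e_n=O(n^{-1+1/(2H)+\varepsilon})$ for every $\varepsilon>0$.*

*In Model II, $e_n=o(n^{-1/2})$ along every sequence of populations for which $\Xi$ converges in law to a non-lattice variable.*

**Remark 4.4 (binary outcomes).** For the population mean, $\Xi$ is non-lattice as soon as one ratio $\sigma_g/\sigma_h$ is irrational. For a single subgroup mean $\mu_h$, the support of $\Xi$ is proportional to $\{0,-\mu_h,1-\mu_h\}$. In Model I, the smooth expansion for that subgroup therefore holds exactly when $\mu_h$ is irrational. With a fixed sample size, the binomial oscillation is present at every $\mu_h\in(0,1)$.

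The expansion determines the coverage of the procedures in Section 3.

**Corollary 4.5 (coverage).** *Under Assumption 4.1, fix $\beta\in(0,1)$ and $\varepsilon>0$, and put $r_n=e_n+n^{-1+\varepsilon}$.*

*(a) Algorithm 1 satisfies $\mathbb P(T_n\le\widehat x_\beta)=\beta+O(r_n)$.*

*(b) If $\widehat b$ is omitted, this probability is $\beta+b\,\varphi(z_\beta)n^{-1/2}+O(r_n)$.*

*(c) For $z>0$, $\mathbb P(|T_n|\le z)=2\Phi(z)-1+O(r_n)$.*

*These bounds are uniform. They also hold for $T_n'$, with $r_n=n^{-1+\varepsilon}$.*

*(d) For a fixed population in Model I with $\Xi$ non-lattice, $\mathbb P(T_n\le x_\beta^*)=\beta+o(n^{-1/2})$.*

In the non-lattice case, the leading errors in the two tails of the ordinary symmetric interval cancel. Good two-sided coverage can therefore conceal an inaccurate one-sided bound.

## 5 Numerical Illustration

The binary benchmark of Morikawa et al. (2026) has stratum weights $(0.50,0.30,0.15,0.04,0.01)$ and error rates $(0.02,0.05,0.10,0.20,0.35)$. Since $\sigma_2/\sigma_1=5\sqrt{19}/14$, the non-lattice condition holds. In Model I,

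$$
\sum_hp_h\gamma_h\approx4.46,\qquad A(z_{0.05})\approx4.76,\qquad b\approx5.66.
$$

The adaptive shift is thus larger than the entire classical term.

At $n=2000$, the expansion gives probability $7.4\%$ that a nominal $95\%$ normal upper bound lies below the true error rate. The fixed-design correction lowers this to $6.3\%$, and Algorithm 1 removes the remaining term. These figures evaluate the expansion without its remainder. They are not simulation results.

## 6 Limitations and broader impact

The number of strata is fixed, and our constants deteriorate when a Neyman proportion or a binary error rate approaches zero. We have not minimized the moment assumptions. The result without replacement covers only binary outcomes. In the lattice case we bound the additional error but do not compute it.

For rare errors, the uncorrected upper bound fails in the optimistic direction, which matters in safety evaluations. The correction needs no further labels. It is asymptotic, however, and should not replace an exact bound when a stratum has produced very few errors.

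## Appendix A: Proofs

Constants are uniform unless a population has been fixed, and we may assume that $n$ is large. An event is *overwhelming* if its complement has probability $O(n^{-m})$ for every $m$. We write $W\prec r$, or $W=O_\prec(r)$, if $\|W\|_m\le C_{m,\varepsilon}n^\varepsilon r$ for all $m$ and all $\varepsilon>0$. For quantities at time $t$, we use $t$ in place of $n$.

Every variable to which we apply $\prec$ has all its $L^m$ norms bounded by constants times a fixed power of $n$. Hence $W\prec r$ is equivalent to $\{|W|\le n^\varepsilon r\}$ being overwhelming for every $\varepsilon$. For the same reason, complements of overwhelming events can be discarded inside expectations.

Represent stratum $h$ by a stream of standardized outcomes $\xi_{h1},\xi_{h2},\dots$. In Model II the stream is a uniformly random ordering of the list. Take the pilot observations in a fixed order. Let $\mathbb E_t$ denote conditioning on the first $t$ steps, and let $\pi_t$ be the conditional law of the next stratum. Put

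$$
S_h(t)=\sum_{i\le n_h(t)}\xi_{hi},\qquad
U_h(t)=\sum_{i\le n_h(t)}(\xi_{hi}^2-1),\qquad
M_t=\sum_hc_hS_h(t).
$$

Write $X_t=(S_h(t),U_h(t))_h$ and $\omega_t=(n_h(t),S_h(t),U_h(t))_h$. Up to a common factor, the index (2.1) is

$$
I_h=\frac{p_h^2R_h}{\chi^2_{\nu_h}\,n_h(n_h+1)},\qquad
R_h=\frac{\nu_0s_0^2}{\sigma_h^2}+n_h+U_h-\frac{S_h^2}{n_h},\qquad
\nu_h=\nu_0+n_h-1.
$$

### A.1 Concentration of the allocation

**Lemma A.1.** *In both models, for $t\le n$, the variables $S_h(t)$, $U_h(t)$ and $n_h(t)-tp_h$ are $O_\prec(\sqrt t)$.*

*Proof.* Sums of the first $k$ values of $\xi_{hi}$ or $\xi_{hi}^2-1$ have $L^m$ norm at most $C_m\sqrt k$. In Model II this follows from Hoeffding's inequality for sampling without replacement. A union bound over $k$ proves the claims for $S_h$ and $U_h$.

Fix $0<\varepsilon<1/8$. The same bounds, together with the chi-square moments, show that the following event is overwhelming: at every adaptive step $s<t$, each stratum with count $k=n_h(s)$ satisfies

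$$
|R_h-k|+|\chi^2_{\nu_h}-k|\le t^\varepsilon\sqrt k.
$$

Also $R_h\ge\nu_0s_0^2/\sigma_h^2$. On this event, therefore,

$$
I_h\ge ct^{-3/2}\quad(k\le\sqrt t),\qquad
I_h=(p_h/k)^2\{1+O(t^\varepsilon k^{-1/2})\}\quad(k>\sqrt t).
$$

Choose $g$ with $n_g(t)\ge tp_g$, and consider the last step at which $g$ was selected. Its index at that step was at most $t^{-2}(1+Ct^{\varepsilon-1/2})$, and so was the index of every available stratum $h$.

This bound excludes $k\le\sqrt t$. It then forces $k\ge tp_h/2$, and hence $k\ge tp_h-Ct^{1/2+\varepsilon}$. An exhausted stratum has $k=N_h\ge tp_h$. Counts are nondecreasing and sum to $t$, so these lower bounds give matching upper bounds. ∎

### A.2 Smoothness of the selection probabilities

Let $\pi(\omega)$ be the law of $\arg\max_hI_h$ at state $\omega$, allowing real counts. For independent standard normal variables $\mathcal N_g$, define

$$
G_h(z)=\mathbb P\Big(h=\arg\max_g\{z_g+\sqrt{2/p_g}\,\mathcal N_g\}\Big),
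$$

$$
z^t_h(\omega)=\frac{U_h-2(n_h-tp_h)}{p_h\sqrt t}-\frac{\sum_gU_g}{\sqrt t}.
$$

Let $\Omega_t(\varepsilon)$ be the set of real states for which $|n_h-tp_h|$, $|S_h|$ and $|U_h|$ are all at most $t^{1/2+\varepsilon}$.

**Lemma A.2.** *For $0<\varepsilon<1/8$, large $t$ and every multi-index $\alpha$,*

$$
\big|\partial^\alpha\{\pi(\omega)-G(z^t(\omega))\}\big|\le C_\alpha\,t^{-|\alpha|/2}\,t^{3\varepsilon-1/2}\qquad\text{on }\Omega_t(\varepsilon).
$$

*Proof.* Put $\psi(v)=e^v-1-v$ and $a=\nu_h/2$, and let

$$
\ell=\sqrt t\,\log\frac{t^2p_h^2R_h}{\nu_hn_h(n_h+1)}.
$$

The variable $\sqrt t\log(t^2I_h)$ has density

$$
q_h(x)=\frac{a^ae^{-a}}{\sqrt t\,\Gamma(a)}\exp\Big\{-a\,\psi\Big(\frac{\ell-x}{\sqrt t}\Big)\Big\}.
$$

Now allow $\omega$ to be complex, with each coordinate within $\sqrt t$ of a point of $\Omega_t(\varepsilon)$. Then

$$
a=\tfrac12tp_h\{1+O(t^{\varepsilon-1/2})\},\qquad
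\ell=\ell^0+O(t^{2\varepsilon-1/2}),\qquad
\ell^0=\frac{U_h-2(n_h-tp_h)}{p_h\sqrt t},
$$

and $\operatorname{Im}\ell^0=O(1)$. The function $q_h^0(x)=(p_h/4\pi)^{1/2}\exp\{-p_h(x-\ell^0)^2/4\}$ thus has bounded $L^1$ norm.

Write $r=x-\operatorname{Re}\ell^0$. For $|r|\le t^{\varepsilon/4}$, Stirling's formula and a Taylor expansion of $\psi$ give $q_h=q_h^0\{1+O(t^{3\varepsilon-1/2})\}$.

For $|r|>t^{\varepsilon/4}$, write $(\ell-x)/\sqrt t=v_1+iv_2$. Then $|v_2|=o(\min(1,|v_1|))$, and

$$
|\psi(v_1+iv_2)-\psi(v_1)|\le|v_2|\,|e^{v_1}-1|+v_2^2e^{v_1}=o(\psi(v_1)).
$$

Consequently $|q_h(x)|\le C\exp\{-c\min(r^2,\sqrt t\,|r|)\}$ in this range. The two ranges together give $\|q_h-q_h^0\|_1\le Ct^{3\varepsilon-1/2}$.

Integrate $\prod_gq_g$ and $\prod_gq_g^0$ over the region where coordinate $h$ is largest. The results are holomorphic extensions of $\pi_h$ and $G_h\circ z^t$, because $G$ is invariant under a common translation. They differ by at most $Ct^{3\varepsilon-1/2}$. Cauchy's estimates finish the proof. ∎

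### A.3 The equilibrium and its fluctuations

Give $\mathcal H=\{z:\sum_hp_hz_h=0\}$ the inner product $\langle z,z'\rangle=\sum_hp_hz_hz_h'$. Division by $p$ is coordinatewise.

As in random utility theory, $G=\nabla\Psi$ for $\Psi(z)=\mathbb E\max_h(z_h+\sqrt{2/p_h}\,\mathcal N_h)$. The Hessian of $\Psi$ has strictly negative off-diagonal entries and zero row sums. It is therefore positive definite on $\mathcal H$.

Since $\Psi(z)\ge\max_hz_h$, the function $\Psi$ has a unique minimizer $z^*$ on $\mathcal H$, and $z^*$ is uniformly bounded. The first-order condition gives $G(z^*)=p$. Define

$$
F(y)=2\{G(z^*+y)-p\}/p,\qquad y\in\mathcal H.
$$

This map takes values in $\mathcal H$ and has bounded derivatives of all orders. Its Jacobian is self-adjoint and positive definite, uniformly on bounded sets. Integrating the Jacobian along a ray gives

$$
\langle y,F(y)\rangle\ge c|y|^2/(1+|y|).
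\tag{A.1}
$$

Set $y_t=z^t(\omega_t)-z^*$ and $\rho_t=\sqrt t\,y_t$. If step $t+1$ selects $h$ and reveals $\xi$, then

$$
\rho_{t+1}-\rho_t=(\xi^2-3)(\mathbf e_h-p)/p-(\sqrt{t+1}-\sqrt t)\,z^*,
\tag{A.2}
$$

where $\mathbf e_h$ is the $h$th unit vector.

**Lemma A.3.** *In Model I, $y_t\prec t^{-1/4}$ and $\pi_t-p\prec t^{-1/4}$. With $J=F'(0)$,*

$$
\mathbb E_t\rho_{t+1}=(\mathrm{Id}-J/\sqrt t)\rho_t+O_\prec(t^{-1/2}).
\tag{A.3}
$$

*Proof.* Lemmas A.1 and A.2 give $y_t\prec1$ and $\pi_t=G(z^*+y_t)+O_\prec(t^{-1/2})$. By (A.2),

$$
\mathbb E_t(\rho_{t+1}-\rho_t)=-F(y_t)+O_\prec(t^{-1/2}).
$$

Fix a small $\varepsilon>0$. On an overwhelming event determined at time $t$, (A.1) implies

$$
\langle\rho_t,\mathbb E_t(\rho_{t+1}-\rho_t)\rangle\le-ct^{-1/2-\varepsilon}|\rho_t|^2+t^{2\varepsilon}.
$$

The increments have bounded conditional moments of every order. A second-order Taylor expansion therefore shows that $V_m(t)=\mathbb E|\rho_t|^{2m}$ satisfies

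$$
V_m(t+1)\le(1-ct^{-1/2-\varepsilon})V_m(t)+C_mt^{2\varepsilon}\{1+V_{m-1}(t)\}.
$$

Induction on $m$, and then on $t$, gives $V_m(t)\le C_m't^{m(1/2+3\varepsilon)}$. Thus $y_t\prec t^{-1/4}$. The other claims follow because $G$ is Lipschitz and $F(y)=Jy+O(|y|^2)$. ∎

### A.4 Smooth test functions

Let $\Sigma_h$ be the covariance matrix of $(\xi_h,\xi_h^2-1)$, placed in block $h$ of a $2H\times2H$ matrix. Let $\mathsf X\sim N(0,\sum_hv_h\Sigma_h)$.

**Lemma A.4.** *Suppose that $g$ and its derivatives through order five are bounded by $B(1+|x|)^2$. In Model I, for every $\varepsilon>0$,*

$$
|\mathbb Eg(X_n/\sqrt n)-\mathbb Eg(\mathsf X)|+|\mathbb E[g(X_n/\sqrt n)\,y_n]|\le CBn^{-1/2+\varepsilon}.
$$

*Proof.* We apply Lindeberg's method twice. Write $\bar X_t=X_t/\sqrt n$ and $g_t(x)=\mathbb Eg(x+\sqrt{1-t/n}\,\mathsf X)$. The martingale $\bar X_t$ has bounded moments of all orders. Taylor expansion gives

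$$
\mathbb E_tg_{t+1}(\bar X_{t+1})-g_t(\bar X_t)
=\frac1{2n}\sum_h(\pi_{t,h}-p_h)\operatorname{tr}\{\Sigma_h\nabla^2g_t(\bar X_t)\}+O_\prec(Bn^{-3/2}).
\tag{A.4}
$$

Only three derivatives are used here. Summing (A.4) and applying Lemma A.3 yields

$$
\|\mathbb E_tg(\bar X_n)-g_t(\bar X_t)\|_2\le CBn^{-1/4+\varepsilon}.
$$

The same estimate holds with $\nabla^2g$ in place of $g$.

Now sum the expectations in (A.4), and replace $\nabla^2g_t(\bar X_t)$ by $\mathbb E_t\nabla^2g(\bar X_n)$. By Cauchy–Schwarz, the replacement costs at most $CBn^{-1/2+2\varepsilon}$. What remains is

$$
\frac1{2n}\sum_h\mathbb E\Big[\operatorname{tr}\{\Sigma_h\nabla^2g(\bar X_n)\}\sum_{t<n}(\pi_{t,h}-p_h)\Big].
$$

The inner sum differs from $n_h(n)-np_h$ by a martingale with bounded increments. It is therefore $O_\prec(\sqrt n)$, which proves the first bound.

For the second bound, let $k_t=\mathbb E[g(\bar X_t)\rho_t]$ for $n/2\le t\le n$. The increment of $g(\bar X_t)$ is $O_\prec(Bn^{-1/2})$, and its conditional mean is $O_\prec(B/n)$. The product rule and (A.3) give

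$$
|k_{t+1}|\le(1-cn^{-1/2})|k_t|+CBn^{-1/2+\varepsilon}.
$$

The initial value is at most $CBn$, so $|k_n|\le CBn^\varepsilon$. Divide by $\sqrt n$. ∎

### A.5 Transfer to a finite pool

**Lemma A.5.** *Compare Model II with Model I having Bernoulli$(\mu_h)$ streams, and fix $0<\varepsilon<1/8$. On $\{\omega_n\in\Omega_n(\varepsilon)\}$, the likelihood ratio of the histories is a function $\Lambda(\omega_n)$, where $|\partial^\alpha\Lambda|\le C_\alpha n^{-|\alpha|/2}$ on $\Omega_n(\varepsilon)$. Events of the history that are overwhelming in Model I are overwhelming in Model II. Lemma A.4 also holds in Model II.*

*Proof.* On the stated event no stratum is exhausted, so the selection probabilities cancel from the likelihood ratio. Put $m_h=N_h-n_h$. Writing $\operatorname{Bin}(j;m,\mu)$ for the binomial probability,

$$
\Lambda=\prod_h\frac{\operatorname{Bin}(m_h\mu_h-\sigma_hS_h;\,m_h,\mu_h)}{\operatorname{Bin}(N_h\mu_h;\,N_h,\mu_h)}.
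$$

Extend this expression using gamma functions. On the complex neighborhood used in Lemma A.2, we have $m_h=N_h(1-f_h)\{1+O(n^{\varepsilon-1/2})\}$, and $N_h\ge c_*n$. By Stirling's formula, the logarithm of factor $h$ is

$$
-\frac12\log\frac{m_h}{N_h}-\frac{S_h^2}{2m_h}+O\Big(\frac{1+|S_h|}{|m_h|}+\frac{|S_h|^3}{|m_h|^2}\Big).
$$

Hence

$$
\Lambda=\Lambda_0\{1+O(n^{3\varepsilon-1/2})\},\qquad
\Lambda_0=\prod_h(1-f_h)^{-1/2}\exp\Big(-\frac{f_hS_h^2}{2nv_h}\Big).
$$

Both functions are bounded on that neighborhood, and Cauchy's estimates give the derivative bounds.

By Lemma A.1, the event $\{\omega_n\in\Omega_n(\varepsilon)\}$ is overwhelming in both models. Since $\Lambda$ is bounded there, overwhelming events transfer.

Finally, apply Lemma A.4 in Model I to $\Lambda_0g$. Weighting by $\Lambda_0$ changes the Gaussian variance of $S_h/\sqrt n$ from $p_h$ to $v_h$. Binary outcomes satisfy $U_h=\gamma_hS_h$, so the whole covariance block becomes $v_h\Sigma_h$. As $\varepsilon$ is arbitrary, this proves the last claim. ∎

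### A.6 Low frequencies

At time $n$, write $x_h=S_h/\sqrt n$, $x_h'=U_h/\sqrt n$ and $Z=\sum_hc_hx_h$. By the definition of $y_n$,

$$
D_h:=\frac{n_h-np_h}{p_h\sqrt n}=\frac12\Big(\frac{x_h'}{p_h}-\sum_gx_g'-z_h^*-y_{n,h}\Big).
\tag{A.5}
$$

After a common rescaling, the numerator of $T_n$ is $Z-n^{-1/2}\sum_hc_hx_hD_h+O_\prec(n^{-1})$. Its squared denominator is

$$
1+n^{-1/2}\sum_hc_h^2\{(1-f_h)x_h'-p_hD_h\}+O_\prec(n^{-1}).
$$

Define

$$
Q=-\sum_hc_hx_hD_h-\frac Z2\sum_hc_h^2\{(1-f_h)x_h'-p_hD_h\},\qquad
\widetilde T=\frac{M_n+Q}{\sqrt n}.
$$

For every $\varepsilon>0$, it follows that

$$
\{|T_n-\widetilde T|\le n^{-1+\varepsilon}\}\ \text{is overwhelming}.
\tag{A.6}
$$

The variable $Q$ is a quadratic polynomial in $(X_n/\sqrt n,y_n)$ with bounded coefficients, and it is affine in $y_n$.

**Proposition A.6.** *In both models, for $|\tau|\le n^{1/20}$ and every $\varepsilon>0$,*

$$
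\Big|\mathbb Ee^{i\tau\widetilde T}-\int e^{i\tau x}\,d\Phi_n(x)\Big|\le C(1+|\tau|)^7n^{-1+\varepsilon}.
$$

*Proof.* Put $s=i\tau$, and write $\simeq$ for equality up to the stated error. We have

$$
\mathbb Ee^{s\widetilde T}\simeq\mathbb Ee^{sZ}+sn^{-1/2}\,\mathbb E[e^{sZ}Q].
$$

In Model II we use the fact that a hypergeometric count from $j$ draws is distributed as a sum of $j$ independent Bernoulli variables, possibly with unequal or degenerate parameters (Vatutin and Mikhailov, 1982).

*Comparison with a fixed design.* Let $Z^0$ be the analogue of $Z$ for the deterministic counts $\lfloor np_h\rfloor$. Its variance is $1+O(1/n)$. Its third cumulant is $n^{-1/2}A_1+O(n^{-3/2})$, where $A_1=\sum_hv_h(1-2f_h)c_h^3\gamma_h$. The cumulant expansion for independent summands gives

$$
\mathbb Ee^{sZ^0}\simeq e^{s^2/2}\{1+A_1s^3/(6\sqrt n)\}.
$$

Choose $\varepsilon'>0$ small relative to $\varepsilon$, and let $k_h=\lceil np_h+n^{1/2+\varepsilon'}\rceil$. Let $Z^+$ be the analogue of $Z$ for the counts $k_h$. On an overwhelming event, $j_h=k_h-n_h$ lies in $[0,3n^{1/2+\varepsilon'}]$ and $|x_h|\le n^{\varepsilon'}$.

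Given the history, the unread parts of the streams are independent across strata. The next $j_h$ entries of stream $h$ have a sum whose mean is zero in Model I and $-j_hS_h/(N_h-n_h)$ in Model II. Its variance is $j_h\{1+O(n^{\varepsilon'-1/2})\}$. The logarithm of its characteristic function at $\tau c_h/\sqrt n$ has third-order remainder $O(j_h|\tau|^3n^{-3/2})$. Therefore

$$
\mathbb Ee^{sZ^+}\simeq\mathbb E\Big[e^{sZ}\Big(1+\frac1n\sum_hj_hW_h\Big)\Big],\qquad
W_h=\frac{s^2c_h^2}2-\frac{sc_hf_hx_h}{v_h}.
$$

The same identity holds when we start from the deterministic counts. Subtract the two identities, using $j_h=(k_h-np_h)-\sqrt n\,p_hD_h$.

The terms containing $k_h-np_h$ cancel to the stated accuracy. Indeed, under either design, $\mathbb E[e^{sZ}W_h]$ is within $C(1+|\tau|)^7n^{-1/2+\varepsilon'}$ of the same Gaussian value. This follows from Lemma A.4 for the adaptive design and from the ordinary Lindeberg bound for the fixed design. Hence

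$$
\mathbb Ee^{sZ}\simeq\mathbb Ee^{sZ^0}+n^{-1/2}\sum_hp_h\mathbb E[e^{sZ}D_hW_h].
$$

*Gaussian calculation.* In all terms multiplied by $n^{-1/2}$, Lemma A.4 lets us replace $(X_n/\sqrt n,y_n)$ by $(\mathsf X,0)$. The terms containing the $D_h$ then add up to $n^{-1/2}$ times

$$
\sum_h\mathbb E\Big[e^{sZ}D_h\Big\{\frac{s^2}2p_hc_h^2-\frac{sp_hc_h}{v_h}x_h+\frac s2p_hc_h^2Z\Big\}\Big].
\tag{A.7}
$$

Multiplication by $e^{sZ}$ contributes a factor $e^{s^2/2}$ and shifts each Gaussian variable by $s$ times its covariance with $Z$. Thus $x_h$ shifts by $sc_hv_h$, and $Z$ shifts by $s$. After these shifts the expression in braces has mean zero. The mean of $D_h$, and with it $z^*$, therefore makes no contribution.

By (A.5),

$$
\operatorname{Cov}(x_g,D_h)=\tfrac12v_g\gamma_g\big(\mathbf 1\{g=h\}/p_h-1\big).
$$

It follows that (A.7) equals

$$
se^{s^2/2}\sum_h\Big\{-\frac{p_hc_h}{v_h}\operatorname{Cov}(x_h,D_h)+\frac{p_hc_h^2}2\operatorname{Cov}(Z,D_h)\Big\}=-sb\,e^{s^2/2}.
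$$

The remaining part of $Q$ contributes $-\tfrac12sA_2(1+s^2)e^{s^2/2}$, where $A_2=\sum_hv_h(1-f_h)c_h^3\gamma_h$. Altogether,

$$
\mathbb Ee^{s\widetilde T}\simeq e^{s^2/2}\Big[1-\frac1{\sqrt n}\Big\{s\Big(\frac{A_2}2+b\Big)+s^3\Big(\frac{A_2}2-\frac{A_1}6\Big)\Big\}\Big].
$$

This is the transform of $\Phi_n$, because $A(x)=A_2/2+(A_2/2-A_1/6)(x^2-1)$. ∎

### A.7 High frequencies

Write $\phi_h=\mathbb Ee^{iuc_h\xi_h}$, $\phi=\sum_hp_h\phi_h$ and $d=d(u)$. Since $d=\mathbb E|e^{iu\Xi}-\phi|^2$,

$$
\mathbb E|e^{iuc_h\xi_h}-\phi|^2\le d/p_h.
\tag{A.8}
$$

**Proposition A.7.** *Fix $\delta>0$ and $C_0$. Suppose that $u$ and $\lambda\ge1+|u|$ satisfy*

$$
\max_h|\phi_h-\phi|\le C_0\lambda d,\qquad \lambda\le n^{-\delta}\sqrt{nd}.
$$

*Then, in both models, $|\mathbb Ee^{iu(M_n+Q)}|\le C_mn^{-m}$ for every $m$, uniformly in $u$ and $\lambda$.*

*Proof.* We may assume $\delta\le1/20$. The hypotheses imply $\sqrt d\ge n^{\delta-1/2}$. We work in Model I until the last paragraph, using only that the $c_h$ are bounded.

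*Step 1: coordinates.* For $n/2\le t\le n$, let $\mathbf w_t=(X_t,\rho_t)/\sqrt n$. Write a generic point as $\mathbf w=(x,y)\in\mathbb R^{2H}\times\mathcal H$, and define

$$
\mathcal B_r=\{(x,y):|x|\le rn^{\delta/8},\ |y|\le r\}.
$$

For each fixed $r>0$, the event $\{\mathbf w_t\in\mathcal B_r\}$ is overwhelming by Lemmas A.1 and A.3.

The state $\omega_t$ is an affine function of $\mathbf w_t$, with linear part $O(\sqrt n)$. This function maps $\mathcal B_1$ into $\Omega_t(\delta/4)$. By Lemma A.2, the selection probabilities satisfy

$$
\pi_t(\mathbf w)=G(z^*+\sqrt{n/t}\,y)+O(\sqrt d)\qquad\text{on }\mathcal B_1,
\tag{A.9}
$$

and the same error bound holds for every derivative. Choose a fixed $r_0\le1$ such that $\pi_t\ge p/2$ on $\mathcal B_{r_0}$ for large $n$. This is possible because the error supplied by Lemma A.2 tends to zero.

When stratum $h$ reveals $\xi$, the point $\mathbf w_t$ moves by $\zeta/\sqrt n$. Here $\zeta=\zeta_t(h,\xi)$ does not depend on the state, and $|\zeta|\le C(1+\xi^2)$. Define

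$$
\bar\zeta_t(\mathbf w)=\big(0,-F(\sqrt{n/t}\,y)\big),\qquad
\Theta_t(\mathbf w)=\mathbf w+\bar\zeta_t(\mathbf w)/\sqrt n.
$$

By (A.2) and (A.9), again with all derivatives,

$$
\sum_h\pi_{t,h}(\mathbf w)\,\mathbb E\zeta_t(h,\xi_h)-\bar\zeta_t(\mathbf w)=O(\sqrt d).
\tag{A.10}
$$

*Step 2: the mean dynamics.* The map $\Theta_t$ leaves $x$ unchanged and fixes $y=0$. On $|y|\le r_0$, its Jacobian in $y$ has norm at most $1-cn^{-1/2}$. Its higher derivatives are $O(n^{-1/2})$. In particular, it preserves each $\mathcal B_r$ with $r\le r_0$.

All positive-order derivatives of compositions of successive $\Theta_t$ are bounded, uniformly in the number of maps. For first derivatives this is the contraction property. For order $j\ge2$, let $b_k$ bound the norm of the $j$th derivative after $k$ maps. The chain rule and the bounds for lower orders give $b_{k+1}\le(1-cn^{-1/2})b_k+C_jn^{-1/2}$, and so $b_k\le C_j/c$.

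*Step 3: transport of test functions.* Put $\lambda_1=\lambda n^{\delta/8}$ and $\eta=n^{-\delta/2}$, so that $\lambda_1\le\eta\sqrt{nd}$. Define

$$
\|g\|_{j,r}=\max_{|\alpha|\le j}\ \lambda_1^{-|\alpha|}\sup_{\mathcal B_r}|\partial^\alpha g|,\qquad
\chi_t(\mathbf w)=\sum_h\pi_{t,h}(\mathbf w)\phi_h.
$$

The quantity $1-|\chi_t|^2$ is the variance of $e^{iuc_h\xi_h}$ when $h$ has law $\pi_t$. Since $\pi_t\ge p/2$, this variance is at least $d/2$. Thus $|\chi_t|\le1-d/4$.

The derivatives of the $\pi_{t,h}$ sum to zero over $h$. Every positive-order derivative of $\chi_t$ is therefore at most $C\max_h|\phi_h-\phi|\le C\lambda d$.

Given $g$ on $\mathcal B_r$ and a time $t$, set $g_t=g$ and define $g_s=\chi_s\cdot(g_{s+1}\circ\Theta_s)$ for $s<t$. Then $g_s$ is $g$ composed with the mean dynamics, multiplied by $k=t-s$ factors, each of which is some $\chi_{s'}$ composed with the mean dynamics. A derivative of order at most $j$ affects at most $j$ of these factors. By Step 2,

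$$
\|g_s\|_{j,r}\le C_j\sum_{l\le j}(kd)^l(1-d/4)^{k-l}\,\|g\|_{j,r}\le C_j'e^{-kd/8}\|g\|_{j,r}.
\tag{A.11}
$$

*Step 4: the one-step error.* On $\mathcal B_{r/2}$, define

$$
k_s(\mathbf w)=\sum_h\pi_{s,h}(\mathbf w)\,\mathbb E\big[e^{iuc_h\xi_h}g_{s+1}(\mathbf w+\zeta/\sqrt n);\,|\zeta|\le n^{1/4}\big]-g_s(\mathbf w).
$$

Expand $g_{s+1}$ to first order about $\Theta_s(\mathbf w)$, with integral remainder. All points involved lie in $\mathcal B_r$. The zeroth-order term cancels $g_s$, apart from truncation. The first-order term, apart from truncation, is

$$
n^{-1/2}\,\nabla g_{s+1}(\Theta_s\mathbf w)\cdot\sum_h\pi_{s,h}(\mathbf w)\,\mathbb E\big[e^{iuc_h\xi_h}\{\zeta-\bar\zeta_s(\mathbf w)\}\big].
$$

In the last sum, write $e^{iuc_h\xi_h}=(e^{iuc_h\xi_h}-\phi)+\phi$. The first part is $O(\sqrt d)$ by (A.8), and the second is $O(\sqrt d)$ by (A.10). Both bounds hold for all derivatives.

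The Taylor remainder and the truncation errors have $\|\cdot\|_{j,r/2}$ norm at most $C\lambda_1^2n^{-1}\|g_{s+1}\|_{j+2,r}$, because $\zeta$ has all moments. Therefore

$$
\|k_s\|_{j,r/2}\le C\Big(\lambda_1\sqrt{d/n}+\lambda_1^2/n\Big)\|g_{s+1}\|_{j+2,r}\le C\eta d\,\|g_{s+1}\|_{j+2,r}.
\tag{A.12}
$$

*Step 5: iteration.* Let $L=\lceil n^{1-\delta}\rceil$, so that $Ld\ge n^\delta$. We claim that for each fixed $j$ and $r\le r_0$, all $t\in[n/2+jL,n]$ and all smooth $g$,

$$
\big|\mathbb E[e^{iuM_t}g(\mathbf w_t);\,\mathbf w_t\in\mathcal B_r]\big|\le C_{j,r}\,\eta^j\|g\|_{2j,r}.
\tag{A.13}
$$

The case $j=0$ is immediate. Assume the claim for $j$, and take $t\ge n/2+(j+1)L$. For $t-L\le s\le t$, put

$$
E_s=\mathbb E[e^{iuM_s}g_s(\mathbf w_s);\,\mathbf w_s\in\mathcal B_r].
$$

The event $\{\mathbf w_s\in\mathcal B_{r/2},\ |\zeta|\le n^{1/4}\}$ is overwhelming. Conditioning on the first $s$ steps therefore gives, for every $m$,

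$$
E_{s+1}-E_s=\mathbb E[e^{iuM_s}k_s(\mathbf w_s);\,\mathbf w_s\in\mathcal B_{r/2}]+O(n^{-m}\|g\|_{0,r}).
$$

Apply the induction hypothesis to $k_s$, and then use (A.12) and (A.11). Summing over $s$ gives

$$
|E_t|\le C\Big\{e^{-Ld/8}+n^{1-m}+\eta^{j+1}\sum_{k\ge0}d\,e^{-kd/8}\Big\}\|g\|_{2j+2,r}.
$$

The series is bounded by an absolute constant. Taking $m$ large proves (A.13) for $j+1$.

Finally, take $t=n$ and $g=e^{iuQ}$. Since $Q$ is quadratic in $\mathbf w_n$, we have $\|g\|_{2j,r_0}\le C_j$. As $j$ is arbitrary, the proposition follows in Model I. In Model II, apply (A.13) to $g=\Lambda e^{iuQ}$ and use Lemma A.5. ∎

### A.8 Proof of Theorem 4.2

Esseen's smoothing inequality (Feller, 1971, §XVI.3) states that, for $V>0$,

$$
\sup_x|\mathbb P(\widetilde T\le x)-\Phi_n(x)|\le\frac1\pi\int_{-V}^V\frac{|\mathbb Ee^{i\tau\widetilde T}-\int e^{i\tau x}d\Phi_n(x)|}{|\tau|}\,d\tau+\frac{24\sup|\Phi_n'|}{\pi V}.
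$$

Take $V=K\sqrt n$, which is at most $n$ by (4.1). Fix a small $\delta_1>0$, and write $u=\tau/\sqrt n$.

For $|\tau|\le1/n$, both transforms are $1+O(|\tau|)$, so this range contributes $O(1/n)$. By Proposition A.6, the range $1/n\le|\tau|\le n^{\delta_1}$ contributes $O(n^{-1+9\delta_1})$. Beyond this range, the transform of $\Phi_n$ is smaller than every power of $1/n$.

Let $\Xi'$ be an independent copy of $\Xi$. Since $\operatorname{Var}\Xi\ge1$, we have $u_0\le1$ and

$$
d(u)=\mathbb E\{1-\cos u(\Xi-\Xi')\}\ge u^2-u^4\,\mathbb E\Xi^4/3\ge u^2/2\qquad(|u|\le u_0).
$$

Also $|\phi_h-\phi|\le Cu^2$. Proposition A.7 thus applies with $\lambda=2$ when $n^{\delta_1-1/2}\le|u|\le u_0$.

For $u_0<|u|\le K$, take $\lambda=1+|u|+d^{-1/2}$. The first hypothesis of Proposition A.7 follows from (A.8). The second holds, with a smaller exponent, because (4.1) gives $\lambda/\sqrt{nd}\le3n^{-\delta/2}$. Both of these ranges are therefore negligible.

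This proves the main bound for $\widetilde T$. Since $\Phi_n'$ is bounded, (A.6) transfers it to $T_n$. The choice $K=u_0$ is always allowed, and $u_0$ is uniformly bounded below. This gives the Berry–Esseen bound.

For $T_n'$, multiply the characteristic function of $\widetilde T$ by $\exp\{-\tau^2(\log n)^2/(2n)\}$ and take $V=n$. For $|\tau|\le n^{\delta_1}$, this factor is $1+O(\tau^2(\log n)^2/n)$. For $|\tau|\ge u_0\sqrt n$, it is smaller than every power of $1/n$. The intermediate range was treated above. ∎

### A.9 Proof of Theorem 4.3

*Sufficiency in (a), and Model II.* If $\Xi$ is non-lattice, then $d$ has a positive minimum on each compact subset of $(0,\infty)$. Every fixed $K$ therefore satisfies (4.1) for large $n$, with $\delta=1/4$. Hence $\limsup_n\sqrt n\,e_n\le C/K$, and we let $K\to\infty$. The same argument works in Model II, because convergence in law implies locally uniform convergence of characteristic functions.

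*Necessity in (a).* Suppose that $d(u_1)=0$ for some $u_1>0$. All $p_h$ are positive, so $e^{iu_1c_h\xi_h}$ is almost surely the same constant for every $h$. Thus $e^{iu_1M_n}$ is deterministic.

By Lemmas A.3 and A.4, $(Z,Q)$ converges in law to a pair $(\mathsf Z,\mathsf Q)$, where $\mathsf Q$ is a quadratic polynomial in a Gaussian vector. Its characteristic function never vanishes. Indeed, after diagonalization it is, up to a phase, a product of factors

$$
(1-2iu\alpha_j)^{-1/2}\exp\Big\{-\frac{u^2\beta_j^2}{2(1-2iu\alpha_j)}\Big\}.
$$

Choose $R$ so large that $\chi(x)=e^{-x^2/R}$ satisfies $\mathbb E[e^{iu_1\mathsf Q}\chi(\mathsf Z)]\ne0$. By (A.6),

$$
\big|\mathbb E[e^{iu_1\sqrt nT_n}\chi(T_n)]\big|\longrightarrow\big|\mathbb E[e^{iu_1\mathsf Q}\chi(\mathsf Z)]\big|>0.
$$

The integral of $e^{iu_1\sqrt nx}\chi(x)$ against $d\Phi_n$ tends to zero by the Riemann–Lebesgue lemma. Integration by parts bounds the difference between the two integrals by $C\sqrt n\,e_n$. Therefore $\liminf_n\sqrt n\,e_n>0$.

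*Part (b).* Cramér's condition gives $\inf_{u\ge u_0}d(u)>0$. Take $K=n^{1/2-\delta}$ with $\delta$ small.

*Part (c).* Let $\langle\!\langle x\rangle\!\rangle$ be the distance from $x$ to the nearest integer. Here $c_h=1$, and the two values of $\xi_h$ differ by $1/\sigma_h$. Consequently

$$
d(u)=\tfrac12\mathbb E|e^{iu\Xi}-e^{iu\Xi'}|^2\ge c\max_h\langle\!\langle u/(2\pi\sigma_h)\rangle\!\rangle^2.
$$

Put $\vartheta_h=\sigma_1/\sigma_h$. By the Borel–Cantelli lemma, almost every $(\vartheta_2,\dots,\vartheta_H)$ has the following property: for each $\varepsilon'>0$ there is $c>0$ such that

$$
\max_{h\ge2}\langle\!\langle k\vartheta_h\rangle\!\rangle\ge ck^{-1/(H-1)-\varepsilon'}\qquad\text{for all integers }k\ge1.
$$

For fixed $\mu_1$, the map $\mu_h\mapsto\vartheta_h$ is a local diffeomorphism away from $1/2$. By Fubini's theorem, the property therefore holds for almost every $(\mu_h)$.

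Let $x=u/(2\pi\sigma_1)$, and let $k$ be the nearest integer to $x$. If $k\ge1$, use

$$
\langle\!\langle k\vartheta_h\rangle\!\rangle\le\langle\!\langle x\vartheta_h\rangle\!\rangle+\vartheta_h\langle\!\langle x\rangle\!\rangle.
$$

If $k=0$, then $\langle\!\langle x\rangle\!\rangle=x\ge c$ for $u\ge u_0$. In either case $d(u)\ge cu^{-2/(H-1)-2\varepsilon'}$.

For small $\varepsilon>0$, take $K=n^{(H-1)/(2H)-\varepsilon}$. For $u\le K$, the right side of (4.1) is at most $2n^{\delta-1/H}$. Thus (4.1) holds for large $n$ when $\varepsilon'$ and $\delta$ are small enough. Theorem 4.2 gives the stated rate. ∎

### A.10 Proof of Corollary 4.5

The union bound in Lemma A.1 also applies to third powers. Hence $\widehat A(z_\beta)$ and $\widehat b$ are within $n^{-1/2+\varepsilon}$ of their targets on an overwhelming event. On that event, $\widehat x_\beta$ is within $2n^{-1+\varepsilon}$ of the deterministic number

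$$
x_\beta=z_\beta-n^{-1/2}\{A(z_\beta)+b\}.
$$

Taylor expansion gives

$$
\Phi_n(x_\beta)=\beta+O(1/n),\qquad
\Phi_n(x_\beta+b/\sqrt n)=\beta+b\varphi(z_\beta)/\sqrt n+O(1/n).
$$

Bounding the random critical value above and below proves (a) and (b). Part (c) holds because $\varphi(x)\{A(x)+b\}$ is even. The same arguments apply to $T_n'$.

For (d), Kolmogorov's maximal inequality gives

$$
\mathbb P\Big(\max_{k\le n}\Big|\sum_{i\le k}(|\xi_{hi}|^m-\mathbb E|\xi_h|^m)\Big|>2^m\kappa_{2m}^{1/2}\,n\Big)\le\frac{4^{-m}}n.
$$

Sum over $m$ and use Lemma A.1. With probability $1-O(1/n)$, the empirical stratum laws satisfy Assumption 4.1 with fixed deterministic constants. Their expansion is also within $Cn^{-1+\varepsilon}$ of $\Phi_n$.

Fix $K\ge1$. Hoeffding's inequality on a finite grid, a union bound over the counts, and a Lipschitz bound show that the empirical version of $d$ is at least $d/2$ on $[u_0/2,K]$, with probability $1-O(1/n)$. With the same probability, the empirical version of $u_0$ is at least $u_0/2$.

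Apply Theorem 4.2 conditionally on the data. The bootstrap distribution function is within $C\{n^{-1+\varepsilon}+(K\sqrt n)^{-1}\}$ of $\Phi_n$, where $C$ does not depend on $K$. Since $\Phi_n'$ is bounded below near $z_\beta$, the quantile $x_\beta^*$ is within a constant multiple of this distance from $x_\beta$. Together with $e_n=o(n^{-1/2})$, this yields

$$
\limsup_n\sqrt n\,|\mathbb P(T_n\le x_\beta^*)-\beta|\le C/K.
$$

Let $K\to\infty$. ∎
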